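# The price of index policies in the multi-class shared queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-class G/G/1 queue with a finite shared buffer and discounted linear holding and rejection costs, started empty, in heavy traffic. Shifrin's asymptotically optimal policy for this model is not the $c\mu$ rule. We determine how much is lost by replacing it with a preemptive index policy. Here the index of a class is a nondecreasing function of its own queuelength or of its own head-of-line delay, ties follow a fixed order, and admission control is arbitrary.

We prove that the best index policy has the same limit cost as the best partition of the buffer into dedicated buffers. We then find exactly how much extra memory makes up for the loss in the worst case. For suitable costs, the cost ratio is exponential in the buffer size already with two classes. If the workload drift is nonnegative and the discount rate tends to zero, the ratio with $\beta\le\pi/2$ times the memory is at most $1/\sin\beta$. This bound is sharp for $\beta<\pi/2$ when the number of classes is unrestricted.

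## 1 Introduction

This paper concerns a single server whose $I$ classes of tasks are stored in one buffer of scaled size $b$. A decision maker admits or rejects each arrival and schedules the server. Class $i$ has mean service time $\theta_i=1/\mu_i$, holding cost $h_i$ and rejection cost $r_i$. Costs are discounted at rate $\alpha$. The system starts empty, is critically loaded, and is observed at the diffusion scale.

Atar and Shifrin [2] solved this problem for dedicated buffers, the *rectangular* case. Shifrin [11] solved it for a shared buffer, the *triangular* case. In both, rejections occur when the workload reaches a free boundary point $\mathbf x^*$. In the triangular solution the buffer first fills with the class of least $h_i\mu_i$, and then slower tasks displace faster ones. As [11] points out, the resulting policy differs from the $c\mu$ rule. We ask whether some other rule of a familiar kind could do as well, and if not, how much the triangular structure is worth.

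The rules we consider are *index policies*. Each class computes a nondecreasing function of its own queuelength or of its own head-of-line delay. The largest index is served preemptively, and ties follow a fixed order. Examples are static priorities, FIFO, longest queue first, earliest deadline first with a fixed deadline per class, and the generalized $c\mu$ rule. The indexes may depend on all the data and on the scaling parameter. Admission control is unrestricted.

Our lower bound says that such a policy cannot profit from sharing. Its limit cost is at least that of the best fixed partition of the buffer, and this bound is attained (Theorem 6.1). Consequently, index policies reach the optimal limit cost only if the free boundary is met before displacement begins (Proposition 3.2).

We measure the loss in three ways.

* Fix the drift and variance of the workload and the discount rate. Among systems with $\mathbf x^*\le x$, the least memory factor that always compensates for the loss is $\sup_{y\le x}M(y)$. Here $M$ is an explicit integral, with $M(0+)=\pi/2$ and $M(x)=\log x+O(1)$ as $x\to\infty$ (Theorem 4.1).
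* Fix instead $\theta_1<\dots<\theta_I$. The least factor is then $1+\sum_{j\ge2}(1-\theta_{j-1}/\theta_j)$. Below it there are costs, depending on $b$, for which the cost ratio is exponential in $b$ (Theorem 4.2).
* Let the drift be nonnegative, and send $\alpha\to0$ after the heavy traffic limit. With memory factor $\beta<\pi/2$, the supremum of the cost ratio over all systems is $1/\sin\beta$ (Theorem 4.3). So the worst ratio at equal memory is $1/\sin1\approx1.188$, and the least factor that always closes the gap is $\pi/2$.

The upper bounds come from averaging the triangular curve to produce a partition. The lower bounds come from systems in which that partition is, in the limit, the best one.

The closest earlier works are [2] and [11]. The latter compares the forms of the two policies but does not bound the ratio of their costs. The rectangular problem was later studied under moderate deviations [1] and model uncertainty [4]. Shared and segregated buffers were compared under fixed service disciplines in [5, 7]. That generalized $c\mu$ rules hold the queuelengths near a monotone curve is known for infinite buffers [10, 12]. Here a version is needed that is uniform over all monotone indexes and all admission controls. The sum in Theorem 4.2 also appears, with fares in place of service times, in online booking [3]. We know of no earlier sharp comparison for the present model.

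*Notation.* We write $\|\xi\|=\sum_i|\xi_i|$ and $A[s,t]=A(t)-A(s)$. The modulus of continuity of $A$ on $[0,T]$ is $\bar w_T(A;\cdot)$. Positive constants $c,C$ may change from line to line.

Section 2 defines the model and Section 3 its Brownian limits. Section 4 compares the triangular and rectangular values. Section 5 constructs an index policy, and Section 6 proves the limit theorem.

## 2 Queueing and diffusion models

We use the model of [2, 11]. Let $A_i,S_i$, $1\le i\le I$, be independent renewal processes whose inter-renewal times are strictly positive, with mean one and finite positive variances $C_{A,i}^2$ and $C_{S,i}^2$. In the $n$-th system the arrival and potential service processes are $A_i^n(t)=A_i(\lambda_i^nt)$ and $S_i^n(t)=S_i(\mu_i^nt)$, where
$$\lambda_i^n=n\lambda_i+\sqrt n\hat\lambda_i+o(\sqrt n),\qquad \mu_i^n=n\mu_i+\sqrt n\hat\mu_i+o(\sqrt n).$$
Here $\lambda_i,\mu_i>0$, and the loads $\rho_i=\lambda_i/\mu_i$ sum to one.

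A control $U^n=(Z^n,B^n)$ consists of the cumulative rejections, made at arrival epochs, and the fractions of effort given to the nonempty classes. Each class is served in order of arrival. With $T_i^n(t)=\int_0^tB_i^n(s)ds$ and $D_i^n=S_i^n\circ T_i^n$, the queuelength is $X^n=A^n-D^n-Z^n$. Put
$$\hat X^n=\frac{X^n}{\sqrt n},\quad \hat Z^n=\frac{Z^n}{\sqrt n},\quad \hat A_i^n(t)=\frac{A_i^n(t)-\lambda_i^nt}{\sqrt n},\quad \hat S_i^n(t)=\frac{S_i^n(t)-\mu_i^nt}{\sqrt n}.$$
A control is *admissible for* $\mathcal X\subset\mathbb R_+^I$ if it is RCLL, is adapted to past arrivals and departures, and keeps $\hat X^n$ in $\mathcal X$. Its cost is
$$J^n(U^n)=\mathbb E\int_0^\infty e^{-\alpha t}\big[h\cdot\hat X^n(t)\,dt+r\cdot d\hat Z^n(t)\big],\qquad h,r\in(0,\infty)^I.$$
A shared buffer corresponds to $\mathcal S(b)=\{\xi\ge0:\|\xi\|\le b\}$, and dedicated buffers to $\mathcal R(a)=\prod_i[0,a_i]$.

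**Definition 2.1 (Index control).** Each class has one of two types. For *queue type*, its signal is $N_i(t)=X_i^n(t)$. For *delay type*, $N_i(t)$ is $\lambda_i^n$ times the age of its oldest task. Its index is $P_i(N_i(t))$, where $P_i:\mathbb R_+\to\mathbb R$ is deterministic and nondecreasing.

An admissible control is an *index control* if, at almost every time when the system is nonempty, all effort goes to the nonempty class of largest index. Ties are resolved by a fixed ordering of the classes. The types, the functions $P_i$ and the ordering may depend on $n$.

Let $V^n_{\rm ind}(b)$ be the infimum of $J^n$ over index controls admissible for $\mathcal S(b)$.

Set $\theta_i^n=n/\mu_i^n$ and $\rho_i^n=\lambda_i^n/\mu_i^n$. The workload $X^\#=\theta^n\cdot\hat X^n$ satisfies
$$X^\#=W^\#+Y^\#-Z^\#,\tag{1}$$
where $Z^\#=\theta^n\cdot\hat Z^n$, $Y^\#(t)=\sqrt n\,(t-\sum_iT_i^n(t))$ and
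$$W^\#(t)=\sum_i\theta_i^n\big[\hat A_i^n(t)-\hat S_i^n(T_i^n(t))\big]+\bar m^nt,\qquad \bar m^n=\sqrt n\Big(\sum_i\rho_i^n-1\Big).$$
The limiting drift and variance are $\bar m=\lim\bar m^n$ and $\bar\sigma^2=\sum_i\theta_i^2\lambda_i(C_{A,i}^2+C_{S,i}^2)$. For any $\theta$, every $\bar m\in\mathbb R$ and $\bar\sigma>0$ can be obtained by choosing $\hat\lambda$ and the variances. In examples we therefore specify only $\theta,h,r,\bar m,\bar\sigma$.

## 3 The Brownian control problems

For a compact convex set $\mathcal X\ni0$, let
$$\mathbf x=\max_{\xi\in\mathcal X}\theta\cdot\xi,\qquad \bar h_{\mathcal X}(w)=\min\{h\cdot\xi:\xi\in\mathcal X,\ \theta\cdot\xi=w\},\qquad \bar r=\min_ir_i\mu_i.$$
Let $\bar X$ be an $(\bar m,\bar\sigma)$ Brownian motion started at $0$ and reflected on $[0,y]$, with boundary term $\bar Z$ at $y$. Define
$$V(\mathcal X)=\min_{0<y\le\mathbf x}\mathbb E\int_0^\infty e^{-\alpha t}\big[\bar h_{\mathcal X}(\bar X)\,dt+\bar r\,d\bar Z\big].\tag{2}$$
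By [6] and [2, Propositions 2.1 and 2.2], this is the value of the Brownian control problem.

**Proposition 3.1** ([2, Theorem 3.1] and [11]). *If $\mathcal X$ has nonempty interior, every sequence of controls admissible for $\mathcal X$ satisfies $\liminf J^n(U^n)\ge V(\mathcal X)$. For $\mathcal X=\mathcal S(b)$, the optimal costs converge to $V(\mathcal X)$.*

We compare
$$V_{\rm sh}(b)=V(\mathcal S(b))\qquad\text{and}\qquad V_{\rm part}(b)=\inf_{0<\|a\|\le b}V(\mathcal R(a)).$$
Write $\bar h$ and $\bar h_a$ for the holding costs of $\mathcal S(b)$ and $\mathcal R(a)$. The function $\bar h$ is the lower convex envelope of $(0,0)$ and the points $(b\theta_i,bh_i)$. It is attained along the piecewise linear triangular curve $\gamma$ of [11]:
$$\|\gamma(w)\|\le b,\qquad \theta\cdot\gamma(w)=w,\qquad h\cdot\gamma(w)=\bar h(w).$$
The function $\bar h_a$ has slopes $h_i\mu_i$, in increasing order, on consecutive intervals of lengths $\theta_ia_i$.

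Put $\kappa=\bar m/\bar\sigma^2$, $\omega=(\kappa^2+2\alpha/\bar\sigma^2)^{1/2}$ and $\eta=\omega-\kappa>0$. For $0\le u\le y$ define
$$G_y(u)=e^{\kappa u}\frac{\sinh\omega(y-u)}{\sinh\omega y}=e^{-\eta u}\,\frac{1-e^{-2\omega(y-u)}}{1-e^{-2\omega y}},\qquad z(y)=\frac{\bar\sigma^2\omega\, e^{-\eta y}}{1-e^{-2\omega y}}.\tag{3}$$
Then $G_y(u)=\mathbb P(L_y>u)$ for a random variable $L_y$ whose density $f_y$ is smooth and positive on $[0,y]$.

**Lemma 3.1.** *If $g$ is Lipschitz and $g(0)=0$, then*
$$\alpha\,\mathbb E\int_0^\infty e^{-\alpha t}\big[g(\bar X)\,dt+\bar r\,d\bar Z\big]=\int_0^yg'G_y\,du+\bar rz(y)=\mathbb Eg(L_y)+\bar rz(y).\tag{4}$$

*Proof.* By Itô's formula the left side is $\alpha F(0)$, where
$$\tfrac12\bar\sigma^2F''+\bar mF'-\alpha F+g=0,\qquad F'(0)=0,\quad F'(y)=\bar r.$$
Differentiate this equation, multiply by $G_y$ and integrate by parts. Since $\frac12\bar\sigma^2G_y''-\bar mG_y'-\alpha G_y=0$, $G_y(0)=1$ and $G_y(y)=0$, we obtain
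$$\tfrac12\bar\sigma^2F''(0)=\int_0^yg'G_y\,du-\tfrac12\bar\sigma^2\bar rG_y'(y).$$
The left side equals $\alpha F(0)$, and $-\frac12\bar\sigma^2G_y'(y)=z(y)$. ∎

With $g=\bar h_a$, expression (4) is continuous in $(a,y)$ and tends to infinity as $y\to0$. Hence $V_{\rm part}(b)$ is attained and is right-continuous in $b$.

Let $\varphi(u)=e^{\kappa u}\sinh\omega u$ and $\Phi(y)=e^{\kappa y}(\omega\cosh\omega y-\kappa\sinh\omega y)>0$. Differentiation gives
$$\partial_yG_y(u)=\frac{\omega\varphi(u)}{\sinh^2\omega y},\qquad -z'(y)=\frac{\bar\sigma^2\omega\,\Phi(y)}{2\sinh^2\omega y},\qquad \Phi'=\frac{2\alpha}{\bar\sigma^2}\varphi.\tag{5}$$
So for $g=\bar h$, the $y$-derivative of (4) has the sign of
$$\int_0^y(\bar h'-\alpha\bar r)\varphi\,du-\tfrac12\bar\sigma^2\omega\bar r.$$
This starts negative and, by convexity of $\bar h$, is strictly increasing after its first zero. The minimizer in (2) for $\mathcal S(b)$ is therefore unique. It is the free boundary point $\mathbf x^*$, and we allow $\mathbf x^*=\mathbf x$.

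**Proposition 3.2.** *Let $\theta_*$ be the largest $\theta_i$ among the classes minimizing $h_i\mu_i$. Then $V_{\rm part}(b)\ge V_{\rm sh}(b)$, with equality if and only if $\mathbf x^*\le b\theta_*$.*

*Proof.* The inequality holds because $\mathcal R(a)\subset\mathcal S(b)$. If $\mathbf x^*\le b\theta_*$, give the whole buffer to a class defining $\theta_*$. Then $\bar h_a=\bar h$ on $[0,\mathbf x^*]$.

Conversely, suppose equality holds, and let $(a,y)$ be optimal. Then $y=\mathbf x^*$ and $\bar h_a=\bar h$ on $[0,y]$. If $y>b\theta_*$, the box contains a point $\xi$ of workload $b\theta_*$ supported on the classes minimizing $h_i\mu_i$. This forces $\|\xi\|\ge b$, so $a=\xi$. But then $\theta\cdot a<y$, a contradiction. ∎

Write $C_{\rm sh}=\alpha V_{\rm sh}$ and $C_{\rm part}=\alpha V_{\rm part}$. When $\bar m\ge0$ and $\alpha\to0$, the quantities in (3) converge, locally uniformly in $y>0$, to those given by
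$$f_y(u)\propto e^{2\kappa u},\qquad z(y)=\frac{\bar m}{1-e^{-2\kappa y}}\quad\Big(z(y)=\frac{\bar\sigma^2}{2y}\ \text{ if }\bar m=0\Big).\tag{6}$$
Also $z(y)\to\infty$ as $y\to0$, uniformly in $\alpha\le1$. Thus $C_{\rm sh}$ and $C_{\rm part}$ converge to the corresponding minima of the right side of (4), computed with (6). We call this the case $\alpha=0$.

## 4 The free boundary problem: triangular versus rectangular domains

All our upper bounds use one construction. Let $\bar k(w)=\bar h(w)/w$, which is nondecreasing.

**Lemma 4.1.** *Let $s:(0,y]\to(0,b\max_i\theta_i]$ be measurable, with $\beta=\int_0^ydu/s(u)<\infty$. There is $a\ge0$ with $\|a\|\le\beta b$, $\theta\cdot a=y$ and*
$$\bar h_a(w)\le\int_0^w\bar k(s(u))\,du,\qquad 0\le w\le y.$$

*Proof.* Let $\xi(w)=\int_0^w\gamma(s(u))/s(u)\,du$ and $a=\xi(y)$. Then $\|a\|\le\beta b$. Each coordinate of $\xi$ is nondecreasing, so $\xi(w)\in\mathcal R(a)$. Finally, $\theta\cdot\xi(w)=w$, and $h\cdot\xi(w)$ is the displayed integral. ∎

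### 4.1 The memory factor for given diffusion parameters

For $x>0$ and $p\ge1$, define $s=s_{x,p}:[0,x]\to[0,x]$ and $M_p(x)$ by
$$\mathbb E(L_x-u)^+=p\,\mathbb E[L_x;\,L_x>s(u)],\qquad M_p(x)=\int_0^x\frac{du}{s(u)}.\tag{7}$$
Put $M=M_1$. For $p=1$, $s$ is the increasing map from the stationary-excess law of $L_x$ to its size-biased law. In general $s(x)=x$ and
$$G_x(u)=p\,s(u)f_x(s(u))\,s'(u).\tag{8}$$
If $p>1$ then $s(0)>0$. If $p=1$ then
$$\int_0^uG_x(v)\,dv=\int_0^{s(u)}wf_x(w)\,dw,\tag{9}$$
so $s(u)\ge c\sqrt u$ near zero and $M(x)<\infty$. By monotone convergence, $M_p(x)\uparrow M(x)$ as $p\downarrow1$.

**Theorem 4.1.** *Fix $\bar m\in\mathbb R$ and $\bar\sigma,\alpha,b>0$.*

*i. Every system with these parameters satisfies $V_{\rm part}(M(\mathbf x^*)b)\le V_{\rm sh}(b)$.*

*ii. If $0<\beta<M(x)$, there is a system with these parameters and $\mathbf x^*\le x$ for which $V_{\rm part}(\beta b)>V_{\rm sh}(b)$.*

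*iii. $M(0+)=\pi/2$, and $M(x)=\log x+O(1)$ as $x\to\infty$.*

Thus $\sup_{y\le x}M(y)$ is the least factor that suffices for all systems with $\mathbf x^*\le x$, with any number of classes.

We first construct the examples. Fix $x>0$ and $p>1$, and write $s_0=s(0)$. Define $k$ on $[s_0,x]$ by
$$k(s(u))=\int_0^u\frac{s'(v)}{s(v)^2G_x(v)}\,dv,$$
and set $k=0$ on $[0,s_0]$. The integrand is bounded by (8), so $k$ is continuous. Let
$$H=\mathbb E[L_xk(L_x)]>0,\qquad \chi(q)=\min_{s_0\le w\le x}\Big\{qk(w)+\frac1w\Big\},\qquad K(y)=\int_0^y\chi(G_y(u))\,du.$$

**Lemma 4.2.** *Let $\alpha>0$, or let $\alpha=\bar m=0$. Then $K(x)=pH+M_p(x)$. For every $R>0$ there are systems, indexed by their number of classes $I$, with $b\max_i\theta_i=x$, such that*
$$\limsup_{I\to\infty}C_{\rm sh}(b)\le H+Rz(x),$$
$$C_{\rm part}(\beta b)\ge\inf_{y>0}\{K(y)+Rz(y)\}-\beta\quad\text{for all }I\text{ and }\beta>0.$$

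*Proof.* The derivative of $v\mapsto qk(s(v))+1/s(v)$ is $s'(v)s(v)^{-2}(q/G_x(v)-1)$. For $q=G_x(u)$ it changes from negative to positive at $v=u$. Hence
$$\chi(G_x(u))=G_x(u)k(s(u))+1/s(u).$$
Integrating and using (8) gives the formula for $K(x)$.

Take equally spaced points $s_0=w_1<\dots<w_I=x$, and set
$$\theta_i=w_i/b,\qquad h_i=\theta_i\,(k(w_i)+1/I),\qquad r_i=R\theta_i.$$
Then $\bar r=R$. The function $\bar h$ lies below the linear interpolation of $(0,0)$ and the points $(w_i,bh_i)$. This interpolation converges uniformly to $wk(w)$. Taking $y=x$ in (4) proves the first bound.

Now let $\|a\|\le\beta b$ and $y\le\theta\cdot a$. Let $i(u)$ be the class whose interval, in the description of $\bar h_a$, contains $u$. The interval of class $i$ has length $w_ia_i/b$, so $\int_0^ydu/w_{i(u)}\le\beta$. Therefore
$$\int_0^y\bar h_a'G_y\,du\ge\int_0^yk(w_{i(u)})G_y(u)\,du\ge\int_0^y\Big[\chi(G_y(u))-\frac1{w_{i(u)}}\Big]du\ge K(y)-\beta.\qquad∎$$

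The partitioned system may move its free boundary. The next lemma shows that, for a suitable $R$, doing so does not lower the bound.

**Lemma 4.3.** *If $\alpha>0$, there is $R>0$ such that $K+Rz$ attains its minimum over $(0,\infty)$ at $x$.*

*Proof.* It suffices to show that $K'/(-z')$ is positive and nondecreasing, and to let $R$ be its value at $x$.

On $[0,1]$ the function $\chi$ is concave, nondecreasing and Lipschitz, with $\chi(0)=1/x$. So $\chi(q)=1/x+\int(q\wedge\ell)\,\nu(d\ell)$ for a finite measure $\nu$ on $(0,1]$. Accordingly,
$$K(y)=\frac yx+\int K_\ell(y)\,\nu(d\ell),\qquad K_\ell(y)=\int_0^y(G_y(u)\wedge\ell)\,du.$$
By (3), $z$ is a positive combination of decaying exponentials. Hence $1/(-z')$ is positive and increasing, which handles the term $y/x$.

Define $u_\ell=u_\ell(y)$ by $G_y(u_\ell)=\ell$. By (5),
$$\frac{K_\ell'(y)}{-z'(y)}=\frac{1}{-z'(y)}\int_{u_\ell}^y\partial_yG_y(u)\,du=\frac1\alpha\Big(1-\frac{\Phi(u_\ell)}{\Phi(y)}\Big)\ge0.$$
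Since $(\partial_y+\partial_u)G_y(u)=(\kappa-\omega\coth\omega y)G_y(u)\le0$, implicit differentiation gives $u_\ell'\le1$. Moreover,
$$(\log\Phi)'(y)=\frac{\omega^2-\kappa^2}{\omega\coth\omega y-\kappa}$$
is positive and increasing. As $u_\ell\le y$, the ratio $\Phi(u_\ell)/\Phi(y)$ is nonincreasing. ∎

*Proof of Theorem 4.1.* i. Apply Lemma 4.1 with $y=x=\mathbf x^*$ and $s=s_{x,1}$. By (8),
$$\mathbb E\bar h_a(L_x)\le\int_0^xG_x(u)\bar k(s(u))\,du=\int_0^x\bar k(w)\,wf_x(w)\,dw=\mathbb E\bar h(L_x).$$
The rejection terms in (4) coincide.

ii. Choose $p>1$ with $M_p(x)\ge\beta$, and take $R$ from Lemma 4.3. In the systems of Lemma 4.2,
$$C_{\rm part}(\beta b)\ge K(x)+Rz(x)-\beta\ge pH+Rz(x).$$
For large $I$ this exceeds $C_{\rm sh}(b)$.

iii. Take $p=1$. As $x\to0$, the density of $L_x/x$ tends to one uniformly. Thus $s(xu)/x\to\sqrt{1-(1-u)^2}$, and (9) gives $s(xu)/x\ge c\sqrt u$. Dominated convergence yields $M(0+)=\pi/2$.

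Now let $x\ge2$. With constants independent of $x$, (3) gives $f_x\le C$, $G_x(u)\le e^{-\eta u}$, and $G_x(u)\ge ce^{-\eta u}$ for $u\le x-\frac12$. By (9), $s(u)\ge c\sqrt u$ on $[0,1]$. By (7), $s(u)\ge u$. Hence $M(x)\le\log x+C$.

For $u\le x-1$, (7) also gives $ce^{-\eta u}\le C(1+s(u))e^{-\eta s(u)}$. So $s(u)\le u+C\log(2+u)$. Integrating $1/s$ over $[1,x-1]$ gives $M(x)\ge\log x-C$. ∎

### 4.2 The memory factor for given service rates

For $0=\theta_0<\theta_1<\dots<\theta_I$, let
$$M_\theta=\sum_{j=1}^I\Big(1-\frac{\theta_{j-1}}{\theta_j}\Big)\le\min\Big\{I,\ 1+\log\frac{\theta_I}{\theta_1}\Big\}.$$

**Theorem 4.2.** *Fix such a $\theta$, together with $\bar m\in\mathbb R$ and $\bar\sigma,\alpha>0$.*

*i. $V_{\rm part}(M_\theta b)\le V_{\rm sh}(b)$ for all $b,h,r$.*

*ii. If $0<\beta<M_\theta$, there is $c>0$ such that for every $b\ge1$, some $h,r$ satisfy $V_{\rm part}(\beta b)\ge ce^{cb}\,V_{\rm sh}(b)$.*

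Part ii applies to $\beta=1$ as soon as $I\ge2$.

*Proof.* i. In Lemma 4.1 take $y=b\theta_I$, and $s(u)=b\theta_j$ on $(b\theta_{j-1},b\theta_j]$. Then $\int du/s=M_\theta$. The convex function $\bar h$ is affine on each of these intervals and vanishes at zero, so $\bar k(s(u))\le\bar h'(u)$ almost everywhere. Thus $\bar h_a\le\bar h$ on $[0,b\theta_I]$.

ii. Put $h_j=\theta_je^{\eta b\theta_{j-1}}$ and $r_j=\theta_je^{\eta b\theta_I}$. The linear interpolation of $(0,0)$ and the points $(b\theta_j,bh_j)$ dominates $\bar h$. Its slope on the $j$-th interval is at most $Ce^{\eta b\theta_{j-1}}$. Taking $y=b\theta_I$ in (3) and (4) gives $C_{\rm sh}(b)\le C$.

Let $\|a\|\le\beta b$, and set $v_j=\sum_{i\le j}\theta_ia_i$ and $\mu_{I+1}=0$. Summation by parts gives
$$\|a\|=\sum_jv_j(\mu_j-\mu_{j+1}),\qquad M_\theta=\sum_j\theta_j(\mu_j-\mu_{j+1}).$$
Hence $v_j\le(\beta/M_\theta)b\theta_j$ for some $j$.

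If $y\le v_j+2$, the rejection term in (4) is at least $ce^{\eta(b\theta_j-v_j)}$. If $y>v_j+2$, then $j<I$. On $(v_j,v_j+1)$ we then have $\bar h_a'\ge e^{\eta b\theta_j}$ and $G_y\ge ce^{-\eta v_j}$, so the holding term obeys the same bound. Finally, $b\theta_j-v_j\ge(1-\beta/M_\theta)b\theta_1$. ∎

### 4.3 Nonnegative drift and vanishing discount

**Theorem 4.3.** *If $\bar m\ge0$ and $0<\beta\le\pi/2$, then*
$$\lim_{\alpha\to0}\frac{V_{\rm part}(\beta b)}{V_{\rm sh}(b)}\le\frac1{\sin\beta}.$$
*For $\beta<\pi/2$, the supremum of the left side over systems with $\bar m=0$ and any number of classes equals $1/\sin\beta$.*

*Proof.* Work in the case $\alpha=0$ and put $t=\sin\beta$. Let $x$ be an optimal level for the shared buffer, and let
$$s(u)=\sqrt{x^2-t^2(x-u)^2},\qquad 0\le u\le x.$$
Apply Lemma 4.1 on $(0,tx]$ to the function $u\mapsto s(u/t)$. The memory factor is
$$\int_0^{tx}\frac{du}{\sqrt{x^2-(tx-u)^2}}=\arcsin t=\beta.$$

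The density of $L_{tx}/t$ on $[0,x]$ is proportional to $e^{2\kappa tu}$. Since $\kappa\ge0$, it follows that $G_{tx}(tu)\le G_x(u)$. Therefore
$$\mathbb E\bar h_a(L_{tx})\le t\int_0^xG_x(u)\,\bar k(s(u))\,du.\tag{10}$$

Fix $u$. The function $w\mapsto t^{-2}w1_{\{w>s(u)\}}-(w-u)^+$ has integral zero over $[0,x]$. It is nonpositive below $s(u)$ and nonnegative above it. Because $f_x$ is nondecreasing,
$$\mathbb E(L_x-u)^+\le t^{-2}\,\mathbb E[L_x;\,L_x>s(u)].$$
Thus every upper tail of the image of $G_x(u)\,du$ under $s$ is at most the corresponding tail of $t^{-2}wf_x(w)\,dw$. As $\bar k$ is nonnegative and nondecreasing, the right side of (10) is at most $t^{-1}\mathbb E\bar h(L_x)$.

By (6), $yz(y)$ is nondecreasing, so $z(tx)\le z(x)/t$. Adding the two terms of (4) gives $C_{\rm part}(\beta b)\le C_{\rm sh}(b)/t$.

For sharpness, use Lemma 4.2 with $\bar m=0$, $x=1$ and $p=t^{-2}$. Now $L_y$ is uniform, so $K(y)=yK(1)$. Equation (7) yields the function $s$ above, so $M_p(1)=\beta/t$ and $K(1)=H/t^2+\beta/t$. Choose $R$ with $Rz(y)=t^2K(1)/y$. Then
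$$C_{\rm part}(\beta b)\ge2tK(1)-\beta=\frac{2H+t\beta}{t},\qquad \limsup_{I\to\infty}C_{\rm sh}(b)\le H+t^2K(1)=2H+t\beta.\qquad∎$$

**Example.** In the last construction, $k(\cos\psi)=\sin\beta\,(\tan\beta-\tan\psi)$. So as $I\to\infty$ the extremal classes fill an arc of an ellipse:
$$(b\theta,\ bh)=\big(\cos\psi,\ \tan\beta\,\sin(\beta-\psi)\big),\qquad 0\le\psi\le\beta.$$
For $\beta=1$, their mean service times differ by a factor of at most $1/\cos1<2$.

## 5 A nearly optimal index policy

The following is an index version of the rectangular policy of [2]. Fix $a\ge0$ with $\|a\|<b$, and fix $0<y<\theta\cdot a$. Number the classes so that $h_1\mu_1\le\dots\le h_I\mu_I$, and let $a_i^n=\lfloor a_i\sqrt n\rfloor$.

*Rejection policy.* Fix a class $i^*$ minimizing $r_i\mu_i$. Reject an arrival of this class if it finds $X^\#\ge y$. Otherwise reject only when the buffer is full. If events coincide, departures are processed first.

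*Service policy.* All classes are of queue type, with $P_i(v)=i+I\cdot1_{\{v>a_i^n\}}$.

Denote this control by $U^n(a,y)$.

## 6 State space collapse

**Theorem 6.1.** *For every system of Section 2 and every $b>0$,*
$$\lim_{n\to\infty}V^n_{\rm ind}(b)=V_{\rm part}(b).$$

**Remark 6.1.** By this theorem and Proposition 3.1, Proposition 3.2 and Theorems 4.1–4.3 compare the best index policy with the best policy for a shared buffer.

We begin with a moment estimate, needed because the primitives have only two moments.

**Lemma 6.1.** *Fix a bounded $\mathcal X$ and $c_0>0$. There are random variables $\Gamma^n$, with $\limsup_n\mathbb E(\Gamma^n)^{3/2}<\infty$, that have the following property. Suppose that after a random time $\tau$, a control admissible for $\mathcal X$ is work conserving and has $X^\#\ge c_0$ at every rejection epoch. Then its discounted cost over $(\tau,\infty)$ is at most $e^{-\alpha\tau/2}\Gamma^n$.*

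*Proof.* Let $\mathcal V_\delta(F,t)$ be the supremum of $\sum_l|F[s_l,t_l]|$ over nonoverlapping intervals in $[0,t]$ with $|F[s_l,t_l]|\ge\delta$. Monotone time changes do not increase it, and
$$\mathcal V_\delta\Big(\sum_{l=1}^jF_l,\,t\Big)\le j\sum_{l=1}^j\mathcal V_{\delta/j}(F_l,t).$$

Consider a busy period that starts after $\tau$ and contains a rejection by time $t$. By (1), the increment of $W^\#$ from just before its start to its last such rejection is at least $c_0/2$ plus the work rejected in between. A busy period in progress at $\tau$ contributes rejected work of at most $C+2\sup_{[0,t]}|W^\#|$. Hence $Z^\#[\tau,t]\le C+3\mathcal V_{c_0/2}(W^\#,t)$. So for some $\delta>0$,
$$\|\hat Z^n[\tau,t]\|\le\Xi^n(t):=C\Big(1+t+\sum_i\mathcal V_\delta(\hat A_i^n,t)+\sum_i\mathcal V_\delta(\hat S_i^n,t)\Big).$$
It suffices to prove $\mathbb E\,\Xi^n(t)^{3/2}\le C(1+t)^4$ for large $n$. Integration by parts and Minkowski's inequality then show that $\Gamma^n=C\int_0^\infty e^{-\alpha t/2}\Xi^n(t)\,dt$ works.

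We treat $\hat A_i^n$; the argument for $\hat S_i^n$ is the same. Let $\zeta_l$ be one minus the $l$-th inter-renewal time, and let $Q$ be the linearly interpolated walk with steps $\zeta_l/\sqrt n$. On $[0,t]$, $\hat A_i^n$ is within $n^{-1/2}$ of a monotone time change of $Q$ on $[0,A_i^n(t)+1]$.

Write $Q=Q'+Q''$, where the steps of $Q'$ are the centered versions of $\zeta_l1_{\{|\zeta_l|\le\sqrt n\}}/\sqrt n$. The steps of $Q''$ have first and second absolute moments at most $C/n$. So its total variation on $[0,jn]$ has second moment at most $Cj^2$.

For $Q'$, we have $\mathcal V_\delta(Q',jn)\le\delta^{-2}\mathcal N^3$, where $\mathcal N$ is its 3-variation norm on $[0,jn]$. Lépingle's martingale inequality [9] gives $\mathbb E\mathcal N^6\le C\,\mathbb E|Q'(jn)|^6$. By Rosenthal's inequality this is at most $Cj^3$. Thus $\mathbb E\,\mathcal V_\delta(Q,jn)^2\le Cj^3$ for each fixed $\delta>0$.

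Finally, $j^*=\lceil(A_i^n(t)+1)/n\rceil$ satisfies the standard renewal bound $\mathbb E(j^*)^{16}\le C(1+t)^{16}$. By the Hölder and Markov inequalities,
$$\mathbb E\,\mathcal V_\delta(Q,j^*n)^{3/2}\le C\sum_jj^{9/4}\,\mathbb P(j^*=j)^{1/4}\le C(1+t)^4.\qquad∎$$

Call $q\in\mathbb R_+^I$ a *cut* of an index control if, for $i\ne k$, class $i$ with signal above $q_i$ always outranks class $k$ with signal below $q_k$. Both inequalities are strict.

**Lemma 6.2.** *For every $N>0$, every index control has a cut with $\|q\|=N$.*

*Proof.* Number the classes so that ties go to the larger number. Let $q_i^-$ and $q_i^+$ be the lengths of $\{v\in[0,2N]:P_i(v)<\ell\}$ and $\{v\in[0,2N]:P_i(v)\le\ell\}$. As a function of $\ell$, $\|q^+\|$ is right-continuous, increases from $0$ to $2NI$, and has left limit $\|q^-\|$. So we can choose $\ell$ with $\|q^-\|\le N\le\|q^+\|$.

Starting from $q^-$, raise the coordinates to $q_i^+$ in the order $i=1,2,\dots$, and stop when the sum is $N$. A signal above $q_i$ has index at least $\ell$, with equality only if $q_i<q_i^+$. A signal below $q_k$ has index at most $\ell$, with equality only if $q_k>q_k^-$. If both equalities hold, then $k<i$, so $i$ wins the tie. ∎

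Fix $T$. Below, $o_P$ terms are uniform over the time variables in $[0,T]$. Put
$$\Delta^n(v)=\sum_k\theta_k^n\big[\bar w_T(\hat A_k^n;v)+\bar w_T(\hat S_k^n;v)\big]+|\bar m^n|v.$$
By the functional central limit theorem, $\Delta^n(v)\to0$ in probability as $n\to\infty$ and then $v\to0$, and $\Delta^n(T)$ is tight. Hence, for every $c>0$,
$$\sup_{0\le v\le T}\{\Delta^n(v)-c\sqrt n\,v\}\to0\quad\text{in probability}.\tag{11}$$

The next lemma is the main step. It shows that an index control of bounded cost stays in a box.

**Lemma 6.3.** *Let $U^n$ be index controls admissible for $\mathcal S(b)$, with $\sup_nJ^n(U^n)<\infty$. Let $\varepsilon>0$, and let $q^n$ be cuts with $\|q^n\|=(b+\varepsilon)\sqrt n$. Then $X_i^n(t)\le q_i^n+o_P(\sqrt n)$ for all $i$.*

*Proof.* We omit the superscript $n$ on the unscaled processes and on $q$, and set $A=0$ at negative times. Let $d_k=q_k/\lambda_k^n$ and $d=\max_kd_k=O(n^{-1/2})$. Then
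$$A_k[u-d_k,u]=\lambda_k^n(u\wedge d_k)+o_P(\sqrt n).\tag{12}$$
Define the excess $E_k$ to be $(X_k-\lceil q_k\rceil)^+$ for queue type. For delay type, let it be the number of class-$k$ tasks present that are older than $d_k$. By (12), $X_k\le q_k+E_k+o_P(\sqrt n)$. So we must show that $E=o_P(\sqrt n)$.

Suppose $E(t)\neq0$, and let $s=\sup\{u\le t:E(u)=0\}$. Throughout $(s,t)$, some nonempty class $i$ has signal above $q_i$. The server is therefore busy, and it serves class $k$ only while $N_k\ge q_k$.

*Step 1: the excess is small if $t-s$ is small.* We claim that
$$E_k(t)+D_k[s,t]\le A_k[s,t]+o_P(\sqrt n).\tag{13}$$
For delay type, all tasks counted on the left arrived in $[s-d_k,t-d_k]$, and (12) gives the claim.

For queue type, $X_k(s)\le\lceil q_k\rceil+1$, which proves the claim if $D_k[s,t]=0$. Otherwise, the last departure shows that $X_k(t)\ge\lceil q_k\rceil-1$. Then
$$E_k(t)\le X_k(t)-X_k(s)+2\le A_k[s,t]-D_k[s,t]+2.$$

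Let $\mathcal K$ be a set containing all classes served during $(s,t)$. Multiply (13) by $\theta_k^n/\sqrt n$ and sum over $\mathcal K$. Since $\sum_{k\in\mathcal K}T_k[s,t]=t-s$,
$$\sum_{k\in\mathcal K}\frac{\theta_k^nE_k(t)}{\sqrt n}\le\Delta^n(t-s)-\sqrt n\,(t-s)\sum_{k\notin\mathcal K}\rho_k^n+o_P(1).\tag{14}$$
This inequality holds for any cut of size $O(\sqrt n)$. Take $\mathcal K$ to be all classes. It remains to show, for each $v>0$, that the probability of having $t-s>v$ for some $t\le T$ tends to zero.

*Step 2: a long interval forces many rejections.* Suppose $t-s>v$, and let $u\in[s+d,t]$. For delay type, no task admitted in $(u-d_k,u]$ has left by time $u$. For queue type, either the same is true, or a departure occurred in that interval and $X_k(u)\ge q_k-1$. In all cases, by (12),
$$X_k(u)\ge q_k-Z_k[u-d,u]-o_P(\sqrt n).$$
Sum over $k$ and use $\|X(u)\|\le b\sqrt n$. This gives $\|\hat Z^n[u-d,u]\|\ge\varepsilon-o_P(1)$. Adding over disjoint windows,
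$$\|\hat Z^n(T)\|\ge\lfloor v/d\rfloor\,(\varepsilon-o_P(1)).$$
Here $v/d\to\infty$, while $\mathbb E\|\hat Z^n(T)\|\le e^{\alpha T}J^n(U^n)/\min_ir_i$ is bounded. So the probability of such an interval tends to zero. ∎

*Proof of Theorem 6.1.*

**Lower bound.** Take index controls $U^n$ whose costs converge to a finite limit along a subsequence. Fix $\varepsilon>0$ and take cuts as in Lemma 6.3. Along a further subsequence, $q^n/\sqrt n\to q$ with $\|q\|=b+\varepsilon$. Set $a_i=q_i+\varepsilon$.

Let $\tau^n$ be the first time that $\hat X_i^n>q_i+\varepsilon/2$ for some $i$. By Lemma 6.3, $\tau^n\to\infty$ in probability. Modify $U^n$ after $\tau^n$: use a static priority rule, and reject only to stay in $\mathcal R(a)$. For large $n$ the modified control is admissible for $\mathcal R(a)$.

Since all $a_i\ge\varepsilon$, Lemma 6.1 applies. The modified cost is at most
$$J^n(U^n)+\mathbb E[e^{-\alpha\tau^n/2}\Gamma^n]=J^n(U^n)+o(1).$$
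By Proposition 3.1,
$$\lim J^n(U^n)\ge V(\mathcal R(a))\ge V_{\rm part}(b+(I+1)\varepsilon).$$
Let $\varepsilon\to0$ and use right-continuity.

**Upper bound.** We analyze $U^n(a,y)$ along the lines of [2]. While $X^\#>y$, the server is busy and class $i^*$ is rejected. If such an excursion has lasted $v$ time units at time $t$, then
$$X^\#(t)-y\le\Delta^n(v)-\sqrt n\,\rho_{i^*}^nv+O(n^{-1/2}).$$
By (11), $(X^\#-y)^+=o_P(1)$.

Since $y<\theta\cdot a$, with probability tending to one there is, for every $t\le T$, a smallest $j$ with $X_j^n(t)<a_j^n$. The vector $(a_1^n,\dots,a_j^n,0,\dots,0)$ is a cut. Define $E$ and $s$ from it as in Lemma 6.3, and suppose $E(t)\ne0$.

During $(s,t)$ some nonempty class has index greater than $j$, so class $j$ can be served only while $X_j^n>a_j^n$. As $X_j^n(t)<a_j^n$, it was not served at all. Apply (14) with $\mathcal K$ consisting of all classes but $j$, and then (11). This gives $E(t)=o_P(\sqrt n)$. Consequently,
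$$\hat X_i^n(t)=a_i+o_P(1)\ \ (i<j),\qquad \hat X_j^n(t)\le a_j,\qquad \hat X_i^n(t)=o_P(1)\ \ (i>j).$$
It follows that $h\cdot\hat X^n=\bar h_a(X^\#\wedge y)+o_P(1)$. Since $\|a\|<b$, it also follows that with probability tending to one the buffer is never full on $[0,T]$.

On that event only class $i^*$ is rejected, so $r\cdot\hat Z^n=(\bar r+o(1))Z^\#$. Moreover, $(X^\#\wedge y,Y^\#,Z^\#)$ solves the Skorohod problem on $[0,y]$ for the input $W^\#-(X^\#-y)^+$.

By Lemma 6.1, $\hat Z^n(T)$ is tight. The identity
$$\sqrt n\,(\rho_i^nt-T_i^n(t))=\theta_i^n\big[\hat X_i^n(t)+\hat Z_i^n(t)-\hat A_i^n(t)+\hat S_i^n(T_i^n(t))\big]$$
then gives $T_i^n(t)=\rho_it+o_P(1)$. So $W^\#$ converges in law to an $(\bar m,\bar\sigma)$ Brownian motion. The Skorohod map is continuous in the uniform norm [8], and hence $(X^\#,Z^\#)\Rightarrow(\bar X,\bar Z)$.

The costs over $[0,T]$ therefore converge in law. Lemma 6.1 gives uniform integrability (take $\tau=0$) and a uniform bound on the tail (take $\tau=T$). By (4),
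$$\alpha J^n(U^n(a,y))\to\mathbb E\bar h_a(L_y)+\bar rz(y).$$
By continuity, the infimum of the right side over $\|a\|<b$ and $0<y<\theta\cdot a$ is $\alpha V_{\rm part}(b)$. ∎

## 7 Conclusion

The triangular policy of [11] lets one queue shrink while the workload grows. A monotone index policy cannot exploit such displacement, and in heavy traffic it gets no more from a shared buffer than from the best partition. With nonnegative drift and vanishing discount, the worst-case price is a factor $1/\sin1$ in cost or $\pi/2$ in memory. At a fixed positive discount rate neither factor is bounded over all systems, and Theorems 4.1 and 4.2 give the exact worst-case memory requirements.

The lower bound concerns the policies of Definition 2.1. It makes no claim about nonmonotone indexes, or about rules that divide effort by weights, such as generalized processor sharing.

## References

[1] R. Atar and A. Cohen. Asymptotically optimal control for a multiclass queueing model in the moderate deviation heavy traffic regime. arXiv:1510.04127.

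[2] R. Atar and M. Shifrin. An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. *Stochastic Systems* 4, 2014. arXiv:1412.6775.

[3] M. O. Ball and M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research* 57, 2009.

[4] A. Cohen. Asymptotic analysis of a multiclass queueing control problem under heavy-traffic with model uncertainty. arXiv:1710.00968.

[5] K. W. Fendick and M. A. Rodrigues. A heavy-traffic comparison of shared and segregated buffer schemes for queues with the head-of-line processor-sharing discipline. *Queueing Systems* 9, 1991.

[6] J. M. Harrison and M. I. Taksar. Instantaneous control of Brownian motion. *Mathematics of Operations Research* 8, 1983.

[7] F. Kamoun and L. Kleinrock. Analysis of shared finite storage in a computer network node environment under general traffic conditions. *IEEE Transactions on Communications* 28, 1980.

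[8] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability* 35, 2007.

[9] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 36, 1976.

[10] A. Mandelbaum and A. L. Stolyar. Scheduling flexible servers with convex delay costs: heavy-traffic optimality of the generalized $c\mu$-rule. *Operations Research* 52, 2004.

[11] M. Shifrin. An asymptotically optimal policy and state-space collapse for the multi-class shared queue. arXiv:1503.02603, 2015.

[12] J. A. Van Mieghem. Dynamic scheduling with convex delay costs: the generalized $c\mu$ rule. *Annals of Applied Probability* 5, 1995.
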